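# Finite-State Graph Neural Networks Are Optimal Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Yau, Karalias, Lu, Xu and Jegelka showed that a graph neural network (GNN) can solve the semidefinite program behind the optimal approximation algorithms for maximum constraint satisfaction (Max-CSP). Their network has linear width and polynomial depth, and it leaves rounding to an outside procedure. We prove that one fixed network with a constant number of **bits** per node does the entire job in polylogarithmically many rounds. For every Max-CSP and every $\epsilon>0$, repeating a single layer produces an integral assignment within $\epsilon$ of Raghavendra's optimal approximation curve, on instances of every size. The network uses no identifiers, shared randomness, global pooling or knowledge of the size. The main tool is a power method that stores $O(1)$ bits per coordinate and needs no spectral gap. As consequences, the optimal weights contain an open set, and the sample complexity of learning them does not depend on the size of the instances.

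## 1 Introduction

A recurrent neural solver for combinatorial optimization has a fixed width, computes with fixed-precision numbers, and applies the same weights to instances of all sizes. On a graph of bounded degree, it places a finite automaton at each node. The best approximation algorithms look very different. They solve a semidefinite program (SDP) over high-dimensional real vectors and then round all the vectors in a coordinated way (Goemans and Williamson, 1995; Raghavendra, 2008).

Yau et al. (2024) connected the two. Their architecture, OptGNN, represents a solver for Raghavendra's SDP. On an instance of size $\Phi$, their theorem uses $O(\Phi)$ real numbers per node and $O(\epsilon^{-4}\Phi^4)$ layers, and their sample bound grows as $\Phi^6$. Their experiments use width at most 64 and at most 16 layers. They name rounding with guarantees as an open direction. This leaves the following question.

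*Can one finite network, fixed before the size of the instance is known, be an optimal approximation algorithm at small depth?*

We show that it can. The difficulty is memory. Already for Max-Cut, constant depth cannot beat the ratio $1/2$ once the degree is large. Spectral and SDP algorithms do better by amplifying a polynomially small correlation over many rounds. A network with $O(1)$ bits per node must do this while committing a rounding error of constant relative size at every node in every round. It cannot make up the missing precision by borrowing memory, because the whole network holds only $O(\Phi)$ bits.

The paper makes three contributions.

- We construct a finite-state, weight-tied GNN that attains the optimal approximation curve of any Max-CSP, rounding included, in polylogarithmically many rounds (Theorem 2). It also nearly matches any assignment supplied by a learned predictor.
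- We develop a constant-precision power method. With it, a network that has $O(1)$ bits per node can find a bounded vector competing with the optimum of an SDP (Theorem 1).
- We deduce that optimal weights need no fine-tuning, and that they can be learned from a number of unlabeled instances independent of their size (Corollary 3).

## 2 Background and Related Work

**Optimal approximation algorithms.** Under the Unique Games Conjecture (Khot, 2002), it is NP-hard to beat the integrality gap of the basic SDP for any Max-CSP (Raghavendra, 2008). A proof of the conjecture has been announced (OpenAI, 2026). Our proofs do not use it. Raghavendra and Steurer (2009) round the SDP by merging variables with similar vectors, and we use their merging and smoothing arguments. Nearly linear-time solvers (Arora and Kale, 2007; Steurer, 2010) store a growing number of real numbers per variable.

**Neural approximation algorithms.** Recurrent GNNs perform well on Max-CSPs in practice (Tönshoff et al., 2021). Limitations of shallow networks appear in Sato et al. (2019), Loukas (2020) and Gamarnik (2023). Yoshida (2011) showed that constant-time algorithms on bounded-degree instances attain exactly the gap of the basic *linear* program. More recently, Qian and Morris (2026) studied which architectures can represent SDP solutions, and Le and Weber (2026) gave fixed-weight networks for graphs of bounded treewidth. Wittig et al. (2026) proved size generalization for several polynomial-time algorithms and left approximation algorithms for hard problems open.

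**Low rank and low precision.** Second-order critical points of constant-rank factorizations are nearly optimal for the Max-Cut SDP and several relatives (Mei et al., 2017; Z. Liu et al., 2026). The algorithm of Mei et al. takes polynomially many real-valued iterations. Glauber dynamics is finite-state and recovers planted spikes in polynomial time (K. Liu et al., 2024). The noisy power method of Hardt and Price (2014) requires a spectral gap and noise that is small compared with the initial correlation.

**Networks of automata.** Our model is close to those of Rosenstiehl et al. (1972) and Emek and Wattenhofer (2013). Ahvonen et al. (2024) relate such automata to recurrent GNNs with floating-point numbers. From this literature we take the ideas of laying a tape along a spanning tree and of storing slowly varying counters by their differences. We also use the clustering of Miller, Peng and Xu (2013) and the degree reduction of Trevisan (2001). Our peeling procedure combines the recursion of Trevisan (2009) with a dyadic decomposition in the style of Bilu and Linial (2006). Building an SDP solution from rank-one steps follows Hazan (2008).

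## 3 Optimal Approximation Algorithms with Finite-State Networks

We first describe the main ideas for Max-Cut, then state the general theorem and its consequences for learning. Complete proofs are in the appendices.

### 3.1 Solving Max-Cut with a Constant Number of Bits

Let $A$ be the adjacency matrix of a $d$-regular graph on $N$ nodes, and let $M=-A/d$. A large cut is a bounded vector $y$ for which $y^\top My$ is large. The natural first step is to multiply a random vector by a shifted copy of $M$ about $\log N$ times. There are three obstacles.

**Range.** The entries become polynomially large or small, and clipping them destroys linearity. We use floating point with an exponent that is Lipschitz on the graph. A linear update needs only the differences between neighboring exponents, and these take $O(1)$ bits. The mantissa is rounded without bias.

**Precision.** Rounding errors are amplified along with the signal, and then cause larger rounding errors. The obvious bound on their total variance is a power of $N$ times that of the signal. We show that this blow-up can only come from large eigenvalues on balls of radius $O(\log\log N)$. Once those are removed, the error is an arbitrarily small constant fraction of the signal (Lemma B.2).

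**Localization.** The resulting vector may be concentrated on few nodes. We split it into pieces whose entries have comparable magnitude, keep the pieces with a large quadratic form, and delete their supports. Each such step reduces the trace of a matrix power by a constant factor in expectation, so logarithmically many steps suffice (Lemma C.3).

**Theorem 1 (Informal).** *Let $M$ be a symmetric matrix with absolute row sums at most one on a bounded-degree graph. With $O(1)$ bits per node, and in time polynomial in the diameter, one can find $y\in[-1,1]^N$ such that*
$$y^\top My\ \ge\ \delta(\eta)\,\big(\langle M,X\rangle-5\eta\operatorname{Tr}X\big)$$
*for every $X\succeq0$ with diagonal at most one. The formal statement is Theorem C.4.*

A constant number of calls to this procedure solves the SDP to constant accuracy. The solution has only constantly many distinct vectors, so the network can round it by trying every assignment to them.

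### 3.2 Finite-State Message Passing for Max-CSPs

Fix $q,k\ge2$ and a finite set $\Gamma$ of payoffs $P:[q]^k\to[0,1]$, none identically zero. An instance $\Lambda$ has $m$ constraints. Constraint $c$ applies a payoff $P_c\in\Gamma$ to $k$ distinct variables. We write $\mathrm{val}(x)$ for the average payoff of an assignment $x$, and $\mathrm{OPT}(\Lambda)$ for its maximum.

For a measure $\mu$ on $[q]^k$, let $\mathrm{Mom}(\mu)$ be the $kq\times kq$ matrix with entries $\mu(x_j=a,\ x_l=b)$. The basic SDP is
$$\mathrm{SDP}(\Lambda)=\max\Big\{\frac1m\sum_c\mathbb E_{\mu_c}P_c\ :\ X\succeq0,\ \ X_c=\mathrm{Mom}(\mu_c)\text{ for all }c\Big\}.$$
Here each $\mu_c$ is a probability distribution, $X$ is indexed by variable–value pairs, and $X_c$ is its submatrix on the variables of $c$. Define
$$\mathrm{Gap}(s)=\inf\{\mathrm{OPT}(\Lambda):\mathrm{SDP}(\Lambda)\ge s\},\qquad \alpha_\Gamma=\inf_\Lambda\frac{\mathrm{OPT}(\Lambda)}{\mathrm{SDP}(\Lambda)},$$
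where both infima allow weighted averages of constraints. The function $\mathrm{Gap}$ is nondecreasing, and taking disjoint unions shows that it is convex.

The *factor graph* joins each constraint to its variables. Each edge is labeled by the position of the variable in the constraint.

**Definition (Finite-state GNN).** A finite-state GNN for factor graphs of degree at most $\Delta$ consists of a finite state set, one update rule, and a readout from states to $[q]$. In every round, each node computes its next state from its own state, a fixed number of fresh private fair bits, and the multiset of (edge label, neighbor state) pairs. A constraint starts in a state determined by its payoff. A variable $i$ starts in a state determined by a *hint* $\hat x_i\in[q]$, which may be the same for all variables. We write $x^T$ for the readout after $T$ rounds.

For instances of large degree we use a locally sampled *slot graph*. A variable with $d_i$ occurrences is given $d_i$ slots, which inherit its hint. Each constraint is replicated a constant number of times, and each replica attaches to a uniformly random slot of each of its variables. Replicas touching a slot of degree above $\Delta$ are dropped. At the end, each variable reports the value of a uniformly random slot.

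**Theorem 2.** *For every $\Gamma$, $\epsilon>0$ and $\Delta$, there are a finite-state GNN and a constant $C$ with the following property. For every instance $\Lambda$ of degree at most $\Delta$, every hint $\hat x$, and every $T\ge(2+\log_2m)^C$,*
$$\mathbb E\,\mathrm{val}(x^T)\ \ge\ \max\big\{\mathrm{Gap}(\mathrm{SDP}(\Lambda)-\epsilon),\ \mathrm{val}(\hat x)\big\}-\epsilon. \tag{1}$$
*For every $\Gamma$ and $\epsilon$, there is also one finite-state GNN that achieves this on instances of all degrees when run on the slot graph.*

We have $\mathrm{Gap}(s)\ge\alpha_\Gamma s$, and a random assignment shows that $\mathrm{OPT}$ is bounded below by a positive constant. So the approximation ratio can be made arbitrarily close to $\alpha_\Gamma$, which is $0.878\ldots$ for Max-Cut. Under the Unique Games Conjecture, no polynomial-time network achieves a better ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

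The hint may come from any predictor trained on any distribution. The network inherits the predictor's performance, up to $\epsilon$, and keeps the optimal worst-case guarantee when the predictor fails.

The depth is optimal up to the exponent $C$, by a standard argument. A network of depth $o(\log m)$ cuts the same expected fraction of edges in all randomly oriented $d$-regular graphs of logarithmic girth. Some of these graphs are bipartite, and others have maximum cut at most $1/2+\sqrt{d-1}/d$ (Lubotzky et al., 1988).

### 3.3 Learning Finite-State Networks

A *threshold GNN* has binary node embeddings. Its layer applies a fixed-size multilayer perceptron with threshold activations to a node's embedding, its random bits, and the sum of its neighbors' embeddings for each edge label. We run it on the slot graph, with a constant hint, for $\lceil(2+\log_2m)^C\rceil$ rounds.

**Corollary 3.** *For every $\Gamma$ and $\epsilon$, there is a threshold GNN architecture with the following properties.*

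1. *The weights satisfying (1) on all instances contain a nonempty open set.*
2. *Let $\mathcal D$ be any distribution over instances, with no bound on their size. Maximize the empirical value on $O_{\Gamma,\epsilon}(\log(2/\gamma))$ unlabeled samples. With probability at least $1-\gamma$, the resulting weights are within $\epsilon$ of the best weights for $\mathcal D$. In particular, their expected value is at least $\mathbb E_{\mathcal D}\,\mathrm{Gap}(\mathrm{SDP}(\Lambda)-\epsilon)-2\epsilon$.*
3. *There is a finite set of instances such that any weights satisfying (1) on that set satisfy it on every instance.*

## 4 Conclusion

Optimal approximation of Max-CSPs requires neither growing width, growing precision, nor external rounding. One finite layer, repeated polylogarithmically many times, is enough.

The construction is theoretical, and we report no experiments. The number of states is very large, and the exponent $C$ depends on $\Gamma$, $\epsilon$ and $\Delta$. We do not know whether $O(\log m)$ rounds suffice with $O(1)$ bits. Corollary 3 does not show that backpropagation finds the weights, and its third part gives no bound on the size of the finite set.

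---

## A Programs

We first allow the update rule to change from round to round. Appendix E removes this assumption. Constants may depend on $\Gamma$, the degree bound and the accuracy parameters, but never on the size of the graph. For vectors, $|\cdot|$ is the Euclidean norm.

**Definition (Program).** A program runs on a connected multigraph with $N$ nodes, degree at most $\Delta$, a marked root, and diameter less than a given integer $L$. We assume $\Delta,L\ge2$, so $N\le\Delta^L$. Each node stores $O(1)$ bits and can tell its edges apart. In one *step*, all nodes apply the same rule, chosen from a fixed finite list. A rule may read the neighbors' states and $O(1)$ fresh fair bits. The sequence of rules is called the *schedule*. It depends only on $L$ and is generated in time $L^{O(1)}$ and space $O(\log L)$.

Every schedule below consists of a constant number of nested loops of length $L^{O(1)}$.

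**Lemma A.1.** *A program can do the following.*

1. *Build a breadth-first tree and broadcast $O(1)$ bits from the root.*
2. *Tell every node whether a sum of bounded integers, one at each node, is negative.*
3. *Given the differences of an integer function $e$ along the edges, which are bounded, and an integer $a=O(L)$ from the schedule, tell each node $i$ whether $e_i-e_{\rm root}-a$ lies in a prescribed bounded interval, and its value if so.*

*Proof.* Part 1 is flooding for $L$ steps.

For part 2, each node sets a carry equal to its summand. In an upward pass, a node waits for one bit from each child and adds these bits to its carry. It sends the parity of the result to its parent and keeps half the result, rounded down. The carries stay bounded. By induction on the tree, successive passes produce the binary digits of each subtree sum, least significant first, in two's complement. The total has magnitude $O(\Delta^L)$, so the root's digit after $O(L)$ passes is the sign.

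For part 3, use downward passes. The root sends the digits of $-a$, and node $i$ starts with carry $e_i-e_{\mathrm{parent}(i)}$. Then $i$ produces the digits of $e_i-e_{\rm root}-a$. It records the first $O(1)$ digits and checks that all later digits agree. ∎

## B The Power Method in Constant Precision

Let $M$ be a symmetric matrix supported on the diagonal and the edges of the graph. Its entries are given as sums of contributions attached to nodes and edges. The contributions come from a fixed finite set of dyadic rationals, and their absolute values sum to at most one in each row. In particular, $\|M\|\le1$.

Fix a power of two $\eta\le1/4$. For a set $S$ of nodes, let $M_S$ be the principal submatrix on $S$, and put
$$\lambda(S)=\lambda_{\max}(M_S),\qquad H_S=I+\eta M_S\succ0,$$
with $\lambda(\emptyset)=-\infty$. Vectors on $S$ are extended by zero.

Fix an integer $b$ with $4^b\ge2\Delta$, and let $K_{ij}=4^{-b\,d(i,j)}$, where $d$ is the graph distance. The row sums of $K$ are at most $2$. Since $K$ is symmetric, its norm on every $\ell_r$ is at most $2$.

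A *stored vector* has entries $u_i=f_i2^{e_i-p}$. Here the precision $p\ge2$ is a constant, the $f_i$ are integers with $|f_i|\le2^p$, and $e$ is an integer function that changes by at most $b$ along each edge. Node $i$ keeps only $f_i$ and the differences $e_j-e_i$ to its neighbors. Put $\nu=4^{1-p}$.

**Lemma B.1 (One multiplication).** *Let $u$ be a stored vector supported on $S$, and let $w=H_Su$. A program can replace $u$ by a stored vector $w+\xi$ supported on $S$. Given the current state, the $\xi_i$ are independent with mean zero, and*
$$\xi_i^2\le\nu\sum_jK_{ij}w_j^2 . \tag{2}$$
*In particular, $|\xi|^2\le2\nu|w|^2$ and $|w+\xi|\le4|u|$.*

*Proof.* The number $w_i2^{-e_i}$ lies in a fixed finite set of dyadic rationals, so node $i$ can compute it exactly. Let $\ell_i=\lceil\log_2|w_i|\rceil$, with $\ell_i=-\infty$ if $w_i=0$. Add $b+1$ to every exponent, so that $e\ge\ell$. We may assume $w\ne0$. Our target is the smallest $b$-Lipschitz function above $\ell$, namely
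$$e_i^*=\max_j\big(\ell_j-b\,d(i,j)\big).$$

Keeping $w$ fixed, repeat the simultaneous update
$$e_i\leftarrow\max\Big\{e_i-1,\ \ \ell_i,\ \ \max_{j\sim i}e_j-b\Big\}.$$
This update needs only local differences. It never increases $e$, and it preserves both $e\ge\ell$ and the Lipschitz condition. Hence $e\ge e^*$ throughout. A node with $w_i\ne0$ lowers its exponent only $O(1)$ times, so $w_i2^{-e_i}$ stays in a finite set.

Let $E$ be the largest exponent before these updates. By induction, $e_i\le\max\{e_i^*,E-r\}$ after $r$ updates. Every nonzero entry has $\ell_j\ge E-bL-O(1)$, so $\min_ie_i^*\ge E-O(L)$. Thus $e=e^*$ after $O(L)$ updates.

Finally, round each $w_i$ without bias to an adjacent multiple of $2^{e_i^*-p}$. The probabilities are dyadic, and zero entries stay zero. Inequality (2) follows from $4^{e_i^*}=\max_jK_{ij}4^{\ell_j}\le4\sum_jK_{ij}w_j^2$. ∎

Let $u_0$ have independent uniform signs on $S$, and let $u_\tau$ be the result of $\tau$ applications of Lemma B.1. Define $\theta\in(0,1)$, and choose integers $t=O(L)$ and $R=O(\log L)$, so that
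$$\theta^2=\frac{1+4\eta^2}{1+5\eta^2},\qquad \Delta^L\theta^t\le\frac\eta4,\qquad\theta^R\le\frac1t .$$
Call $S$ *locally stable* if $\lambda(S\cap\mathrm{Ball}(i,R))\le4\eta$ for every node $i$. Subsets of locally stable sets are locally stable.

We will use the following inequality twice. For a matrix $D\succeq0$, an orthogonal projection $\Pi$ and $r\ge1$,
$$\operatorname{Tr}(\Pi D\Pi)^r\le\operatorname{Tr}(\Pi D^r). \tag{3}$$
To see this, sum Jensen's inequality $(v^\top Dv)^r\le v^\top D^rv$ over an orthonormal eigenbasis of $\Pi D\Pi$ in the range of $\Pi$.

**Lemma B.2 (Rounding errors do not accumulate).** *There is a constant $C_1=C_1(\eta)$ with the following property. If $\nu\le1/C_1$, the set $S$ is locally stable, and $\lambda(S)>5\eta$, then*
$$\mathbb E\,|u_t-H_S^tu_0|^2\ \le\ C_1\nu\operatorname{Tr}H_S^{2t}.$$

*Proof.* Write $H=H_S$ and restrict $K$ to $S$. Let $Q_\tau$ be the entrywise square of $H^\tau$.

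**Expanding the error.** Let $a_s$ be the vector of second moments of $Hu_{s-1}$. Let $n_s$ be the vector of variances of the $s$th rounding error. The initial signs and all the rounding errors are pairwise uncorrelated. Together with (2), this gives the entrywise relations
$$a_s=Q_s\mathbf 1+\sum_{1\le r<s}Q_{s-r}n_r,\qquad n_s\le\nu Ka_s .$$
Repeated substitution yields
$$\mathbb E|u_t-H^tu_0|^2=\sum_{s=1}^t\mathbf 1^\top Q_{t-s}n_s\le\sum_{j\ge1}\nu^j\!\!\sum_{\tau_0+\dots+\tau_j=t}\!\!\mathbf 1^\top Q_{\tau_j}KQ_{\tau_{j-1}}K\cdots KQ_{\tau_0}\mathbf 1, \tag{4}$$
where the $\tau_i$ are nonnegative integers. The right side is homogeneous of degree $2t$ in $H$. To bound it, we rescale $H$ so that $\operatorname{Tr}H^{2t}=1$. This divides $H$ by at least $1+5\eta^2$.

**The top eigenspace is spread out.** Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue above $\theta$. A closed walk of length $2R$ from $i$ stays in $\mathrm{Ball}(i,R)$. So local stability gives $(H^{2R})_{ii}\le\theta^{4R}$, and hence
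$$\Pi_{ii}\le\theta^{-2R}(H^{2R})_{ii}\le t^{-2}. \tag{5}$$

**Bounding one factor.** We claim that whenever $s+\tau\le t$,
$$\|Q_\tau\|_{\ell_{t/s}\to\ell_{t/(s+\tau)}}\ \le\ \kappa_\tau:=2\theta^\tau+2\,t^{-2(1-\tau/t)}, \tag{6}$$
with the convention $t/0=\infty$.

Put $s'=t-s-\tau$. By duality, it suffices to bound $g^\top Q_\tau f$ for nonnegative vectors with $\|f\|_{t/s}=\|g\|_{t/s'}=1$. Let $F$ and $G$ be the corresponding diagonal matrices. Split $H^\tau=U+V$, where $U=(I-\Pi)H^\tau$ and $V=\Pi H^\tau$. Then
$$g^\top Q_\tau f\le2\operatorname{Tr}(GUFU)+2\operatorname{Tr}(GVFV).$$
We apply Hölder's inequality for Schatten norms with exponents $t/s'$, $2t/\tau$, $t/s$ and $2t/\tau$. The first trace is at most
$$\|U\|_{2t/\tau}^2\le(N\theta^{2t})^{\tau/t}\le\theta^\tau .$$
In the second trace we may replace $F$ and $G$ by $\Pi F\Pi$ and $\Pi G\Pi$. By (3) and (5),
$$\|\Pi F\Pi\|_{t/s}\le t^{-2s/t},\qquad\|\Pi G\Pi\|_{t/s'}\le t^{-2s'/t}.$$
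Since $\|V\|_{2t/\tau}\le1$, this proves (6).

**Summing.** Read a term of (4) from right to left, starting in $\ell_\infty$ and ending in $\ell_1$. By (6), the term is at most $2^j\prod_i\kappa_{\tau_i}$.

Choose an index at which $\tau_i$ is largest. Its factor is at most $4$. All the other lengths are at most $t/2$, and they determine the largest one. Moreover,
$$\sum_{0\le\tau\le t/2}\kappa_\tau\le C_0:=\frac2{1-\theta}+3 .$$
So (4) is at most $\sum_{j\ge1}4(j+1)(2\nu C_0)^j$. This is $O(C_0\nu)$ once $\nu\le1/(4C_0)$. ∎

## C Peeling

We maintain a set $S$, initially all nodes, and a vector $y\in[-1,1]^N$ that vanishes on $S$. Put $W=2/\eta$.

**Algorithm 1: $\mathrm{PEEL}(\tau)$.**

1. Compute $u=u_\tau$ on the current set $S$, with fresh randomness.
2. Divide the integers into intervals of length $W$, with a uniformly random offset. For each interval $J$, let $u_J$ be the restriction of $u$ to the nodes with $\lceil\log_2|u_i|\rceil\in J$.
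3. Consider the intervals in turn. *Accept* $J$ if $u_J^\top Mu_J\ge\eta|u_J|^2$. In that case let $v=2^{-\max J}u_J$, add $\pm v$ to $y$ with a sign that makes $\pm v^\top My\ge0$, and delete the support of $v$ from $S$.

This is a program. Relative to $e_{\rm root}$, the nonzero entries of $u$ lie in $O(L)$ intervals, which the schedule enumerates. Part 3 of Lemma A.1 lets each node compute its entry of $v$, which lies in a fixed finite set. Part 2 carries out the two tests.

The nonzero entries of $v$ have magnitude in $(2^{-W},1]$. Therefore every call preserves the invariant
$$y^\top My\ \ge\ \eta\,4^{-W}\,(N-|S|). \tag{7}$$

**Lemma C.1.** *Let $B$ be the set deleted by one call, and let $u_B$ be the restriction of $u$ to $B$. Averaging over the offset,*
$$\mathbb E\big[\,|u_B|^2\mid u\,\big]\ \ge\ u^\top Mu-2\eta|u|^2 .$$

*Proof.* Suppose that $\lceil\log_2|u_i|\rceil-\lceil\log_2|u_j|\rceil=a\ge1$. Then $i$ and $j$ fall in different intervals with probability at most $a/W$. Also $a|u_iu_j|\le a2^{1-a}u_i^2\le u_i^2$. Hence
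$$\mathbb E\sum_Ju_J^\top Mu_J\ \ge\ u^\top Mu-\frac1W\sum_{i,j}|M_{ij}|(u_i^2+u_j^2)\ \ge\ u^\top Mu-\eta|u|^2 .$$
The accepted intervals contribute at most $|u_B|^2$ to the sum on the left. The others contribute at most $\eta|u|^2$. ∎

From now on, the precision $p$ is a sufficiently large constant depending on $\eta$. Fix a failure probability $\gamma>0$.

**Lemma C.2 (Small scales).** *A program can make $S$ locally stable, while preserving (7), with probability at least $1-\gamma$.*

*Proof.* **One ball.** A ball of radius $R$ has at most $n_0=\Delta^{R+1}=L^{O(1)}$ nodes. Suppose that its intersection $S'$ with $S$ has $\lambda(S')>4\eta$. Run the power method on $S'$ inside the graph induced by the ball, and let $\sigma_\tau=\mathbb E|u_\tau|^2$. The rounding is unbiased, so
$$\sigma_0\le n_0,\qquad\sigma_\tau\ge\operatorname{Tr}H_{S'}^{2\tau}\ge(1+8\eta^2)^\tau .$$

If $\mathbb E\,u_\tau^\top Mu_\tau\le3\eta\sigma_\tau$, then Lemma B.1 gives $\sigma_{\tau+1}\le(1+2\nu)(1+7\eta^2)\sigma_\tau$. For small $\nu$, this factor is strictly less than $1+8\eta^2$. So there is $\tau\le\tau_{\max}=O(\log n_0)$ with $\mathbb E\,u_\tau^\top Mu_\tau>3\eta\sigma_\tau$.

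For this $\tau$, Lemma C.1 gives $\mathbb E|u_B|^2\ge\eta\sigma_\tau\ge\eta$. On the other hand, $|u_\tau|^2\le16^\tau n_0$ always holds. Consequently, running $\mathrm{PEEL}(0),\dots,\mathrm{PEEL}(\tau_{\max})$ in the ball deletes at least one node with probability at least $\eta16^{-\tau_{\max}}/n_0=L^{-O(1)}$.

**All balls.** In one *trial*, each node becomes a seed with probability $\Theta(\Delta^{-2R-2})$, at most $\frac12\Delta^{-2R-2}$, using $O(R)$ coin flips. The seeds then repeat the following test $O(L)$ times. Each remaining seed flips a coin and floods the outcome to distance $2R+1$. A seed withdraws if it hears the opposite outcome.

Two seeds within distance $2R+1$ both remain only if all their coins agree. With enough repetitions, this occurs for some pair in some trial with probability at most $\gamma/2$. Otherwise the radius-$R$ balls around the remaining seeds are disjoint and nonadjacent. All these balls run the calls above in parallel, each rooted at its seed. Since they are nonadjacent, (7) is preserved.

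Fix a node $i$. In each trial, it is the only seed within distance $2R+1$ with probability $L^{-O(1)}$, and in that case it remains a seed. So while its ball violates local stability, each trial deletes a node of the ball with conditional probability at least $L^{-O(1)}$. At most $n_0$ such deletions can occur. After $L^{O(1)}$ trials, the ball still violates local stability with probability at most $\gamma\Delta^{-L}/2$. A union bound over $i$ completes the proof. ∎

**Lemma C.3 (Large scales).** *If $S$ is locally stable, then after $O(L)$ calls to $\mathrm{PEEL}(t)$ we have $\lambda(S)\le5\eta$ with probability at least $1-\gamma$.*

*Proof.* Consider one call made while $\lambda(S)>5\eta$. Put
$$x=H_S^tu_0,\qquad z_i=(H_S^{2t})_{ii}=\mathbb E\,x_i^2,\qquad Z=Z(S)=\operatorname{Tr}H_S^{2t}.$$
The eigenvalues of $M_S$ that are at most $4\eta$ account for at most a fraction $N\theta^{4t}\le\eta/4$ of $Z$. Thus
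$$\mathbb E\,x^\top Mx=\operatorname{Tr}(M_SH_S^{2t})\ge\big(4\eta(1-\eta/4)-\eta/4\big)Z\ge3.5\,\eta Z .$$

By Lemma B.2 and Cauchy–Schwarz, replacing $u_t$ by $x$ changes the expectation of any quadratic form of norm at most one by $O(\sqrt{C_1\nu})Z$. This holds even when the form is random. For small $\nu$, Lemma C.1 therefore gives $\mathbb E|x_B|^2\ge\eta Z$.

Each $x_i$ is a weighted sum of independent signs, so $\mathbb E\,x_i^4\le3z_i^2$. By Cauchy–Schwarz,
$$(\eta Z)^2\le\Big(\mathbb E\sum_{i\in B}x_i^2\Big)^2\le\Big(\mathbb E\sum_{i\in B}z_i\Big)\sum_{i\in S}\frac{\mathbb E\,x_i^4}{z_i}\le3Z\ \mathbb E\sum_{i\in B}z_i .$$
Inequality (3) gives $Z(S\setminus B)\le\sum_{i\in S\setminus B}z_i$. We conclude that
$$\mathbb E\,Z(S\setminus B)\le(1-\eta^2/3)\,Z(S).$$

Since $\lambda(S)$ never increases, the expectation of $Z(S)\,\mathbf 1[\lambda(S)>5\eta]$ shrinks by this factor in every call. The quantity starts at no more than $N4^t=2^{O(L)}$, and it is at least one whenever $\lambda(S)>5\eta$. Markov's inequality finishes the proof. ∎

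**Theorem C.4.** *Let $\delta(\eta)=\frac12\eta\,4^{-2/\eta}$. For every $\gamma>0$, there is a program that takes $M$ as in Appendix B and outputs $y\in[-1,1]^N$ with entries in a fixed finite set. With probability at least $1-2\gamma$,*
$$y^\top My\ \ge\ \delta(\eta)\big(\langle M,X\rangle-5\eta\operatorname{Tr}X\big)$$
*for every $X\succeq0$ with diagonal at most one.*

*Proof.* Apply Lemmas C.2 and C.3 in that order. At the end $\lambda(S)\le5\eta$. Since $|X_{ij}|\le1$, we have $\langle M,X\rangle\le5\eta\operatorname{Tr}X+2(N-|S|)$. Now use (7). ∎

## D Solving and Rounding the SDP

In this appendix, the constants in error terms $O(\epsilon)$ depend only on $k$ and $q$. The first lemma is a version of the robustness theorem of Raghavendra and Steurer (2009), which we prove in the form we need.

**Lemma D.1.** *Suppose that $X\succeq0$ and that $\|X_c-\mathrm{Mom}(\mu_c)\|_F\le\epsilon$ for every constraint $c$ of $\Lambda$. Then $\mathrm{SDP}(\Lambda)\ge\frac1m\sum_c\mathbb E_{\mu_c}P_c-O(\epsilon)$.*

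*Proof.* We may assume that $\epsilon$ is small. Let $X$ be the Gram matrix of vectors $v_{i,a}$. Let $p_i$ be the marginal of variable $i$ in any one of the $\mu_c$. Its other marginals are within $O(\epsilon)$ of $p_i$. Take a unit vector $v_0$ orthogonal to all the $v_{i,a}$, and set
$$v'_{i,a}=v_{i,a}+p_i(a)\Big(v_0-\sum_{a'}v_{i,a'}\Big).$$
Then $\sum_av'_{i,a}=v_0$ and $\langle v'_{i,a},v_0\rangle=p_i(a)$. So in the new Gram matrix $X'$, the block of variables $i,j$ has row sums $p_i$ and column sums $p_j$. Expanding the inner products gives $X'_c=X_c+O(\epsilon)$.

Form $X''$ by replacing each diagonal block of $X'$ with $\operatorname{diag}(p_i)$. Each correction has norm $O(\epsilon)$ and annihilates the all-ones vector. The moment matrix $X^{\rm u}$ of a uniformly random assignment is a rank-one positive matrix plus diagonal blocks $(I-\mathbf 1\mathbf 1^\top/q)/q$. Hence $(1-\zeta)X''+\zeta X^{\rm u}\succeq0$ when $\zeta$ is a large enough multiple of $\epsilon$.

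Number the variables of a constraint $c$ by $1,\dots,k$. Then $X''_c$ is the moment matrix of the signed measure
$$\prod_jp_j(x_j)+\sum_{j<l}\big(X''_{(j,x_j),(l,x_l)}-p_j(x_j)p_l(x_l)\big)\prod_{r\ne j,l}p_r(x_r),$$
which has mass one. So $X''_c-\mathrm{Mom}(\mu_c)$ has norm $O(\epsilon)$ and is the image of a measure of mass zero under the fixed linear map $\mathrm{Mom}$. It therefore has a preimage $\omega_c$ of mass zero with entries $O(\epsilon)$. For a suitable $\zeta=O(\epsilon)$, each $(1-\zeta)(\mu_c+\omega_c)+\zeta\cdot\mathrm{uniform}$ is a probability distribution. These distributions complete a feasible solution with the claimed value. ∎

**Proposition D.2.** *Let $G$ be a connected induced subgraph of a factor graph of degree at most $\Delta$. Let $\Lambda$ consist of the constraints that lie in $G$ together with all their variables, and suppose it is nonempty. Suppose the variables have colors from a fixed palette that are distinct within each constraint. For every $\epsilon>0$, there is a program on $G$ that, with probability at least $1-\epsilon$, outputs an assignment of value at least*
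$$\max\{\mathrm{Gap}(\mathrm{SDP}(\Lambda)-O(\epsilon)),\ \mathrm{val}(\hat x)\}-O(\epsilon).$$

*Proof.* Assume $\epsilon\le1/4$.

**A smooth objective.** Put $\rho=\epsilon^{-2}$. For a symmetric $kq\times kq$ matrix $Y$, define
$$\phi_P(Y)=\max_\mu\big\{\mathbb E_\mu P-\rho\|Y-\mathrm{Mom}(\mu)\|_F\big\},$$
where $\mu$ ranges over probability distributions. This function is concave, Lipschitz and at most one.

Let $\psi_P$ be the convolution of $\min\{\phi_P(Y),\,1-2\rho(\operatorname{Tr}Y-k)\}$ with a smooth symmetric probability kernel of small support. Then $\psi_P$ is smooth and concave, with bounded gradient and Hessian. It satisfies $\psi_P\le\phi_P$ and $\psi_P(\mathrm{Mom}(\mu))\ge\mathbb E_\mu P-\epsilon$. Its Hessian vanishes at every $Y\succeq0$ of sufficiently large trace, because $\phi_P(Y)\ge-\rho(\operatorname{Tr}Y+k)$.

Let $\Psi(X)=\frac1m\sum_c\psi_{P_c}(X_c)$. Let $X^*$ be an optimal SDP solution, extended by zero to unused variables. Then $\Psi(X^*)\ge\mathrm{SDP}(\Lambda)-\epsilon$ and $\operatorname{Tr}X^*\le km$.

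**Ascent.** Suppose that $X\succeq0$ and $\Psi(X)<\Psi(X^*)-\epsilon$. By concavity, one of the following holds:
$$\text{(a)}\ \ \langle\nabla\Psi(X),-X\rangle>\epsilon/2,\qquad\qquad\text{(b)}\ \ \langle\nabla\Psi(X),X^*\rangle>\epsilon/2 .$$

In case (b) we use Theorem C.4. Place $q$ virtual nodes at each node of $G$, and join virtual nodes along walks of length at most two. This multigraph has bounded degree, and one step on it takes $O(1)$ steps on $G$.

The constraints' contributions to $m\nabla\Psi(X)$ have absolute row sums at most a constant $A$. Choose $\eta\le\epsilon/(40kA)$ and write $\delta=\delta(\eta)$. Obtain $M$ by rounding each contribution to $m\nabla\Psi(X)/A$ toward zero on a dyadic grid. Take the grid fine enough that inner products with matrices having entries in $[-1,1]$ change by at most $\delta\epsilon m/(8A)$. Then
$$\langle M,X^*\rangle-5\eta\operatorname{Tr}X^*\ge\frac{\epsilon m}{4A}.$$
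So a successful call returns $y\in[-1,1]^N$ with $\langle\nabla\Psi(X),yy^\top\rangle\ge\delta\epsilon/8$.

For $0\le h\le1/2$, the second derivatives in $h$ of $\Psi((1-h)X)$ and $\Psi(X+hyy^\top)$ are bounded independently of $X$. For the first, this uses the vanishing of the Hessian at large trace. Hence, for a small constant $h$, one of the two moves
$$X\mapsto(1-h)X,\qquad X\mapsto X+hyy^\top$$
increases $\Psi$ by a positive constant.

The value $\Psi(0)$ is bounded below by a constant, and $\Psi\le1$. So some sequence of $O(1)$ moves from $X=0$ reaches a matrix with $\Psi(X)\ge\mathrm{SDP}(\Lambda)-2\epsilon$.

The program explores all these sequences and stores every vector $y$ that it computes. The *type* of a variable is its color together with its entries in the stored vectors. There are constantly many types. Along any sequence, $X_c$ depends only on the types of the variables of $c$, so each constraint finds its contribution to $M$ in a table. We choose $\gamma$ so that all the calls succeed with probability at least $1-\epsilon$.

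**Rounding.** The program tries the hint and every map from types to $[q]$, and keeps the best assignment. It compares values by Lemma A.1, with payoffs rounded to accuracy $\epsilon$.

To analyze this step, merge variables of the same type. The colors keep the variables of each constraint distinct. Variables of the same type have identical rows in the nearly optimal matrix $X$, so $X$ descends to the merged instance.

The average of $\phi_{P_c}(X_c)$ is at least $\mathrm{SDP}(\Lambda)-2\epsilon\ge-1$. By Markov's inequality, all but a $2\epsilon$ fraction of the constraints have $\phi_{P_c}(X_c)\ge1-1/\epsilon$. For each of these, the maximizing distribution satisfies $\|X_c-\mathrm{Mom}(\mu_c)\|_F\le\epsilon$. Restricting to them does not lower the average of $\phi_{P_c}(X_c)$. By Lemma D.1, they form an instance with SDP value at least $\mathrm{SDP}(\Lambda)-O(\epsilon)$. Hence some assignment to the types has value at least $\mathrm{Gap}(\mathrm{SDP}(\Lambda)-O(\epsilon))-2\epsilon$ on $\Lambda$. ∎

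## E Optimality of a Single Finite-State Layer

It remains to supply a root, a small diameter and a schedule, using one rule that does not know the size of the graph.

**Colors.** Each node first draws a uniform color from a palette of constant size $\chi$. A node with two neighbors of the same color becomes inactive and is ignored from then on. This happens with probability at most $\Delta^2/\chi$. Active nodes tell their neighbors apart by color, and can address a separate message to each. Below, the graph is the subgraph of active nodes.

**Clusters.** Fix a small dyadic $\beta>0$. Each node $v$ has a height $h_v$, initially zero. It raises its height by one in each round until a coin with failure probability $\beta$ first fails. Let $g_v$ be the height reached, so that $\Pr[g_v\ge j]=(1-\beta)^j$. From then on, it updates
$$h_v\leftarrow\max\Big\{h_v,\ \max_{w\sim v}h_w-1\Big\}.$$
By induction, heights rise by at most one per round and neighboring heights differ by at most two. So it suffices to store them modulo $5$.

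The *parent* of $v$ is its higher neighbor of smallest color. A node with no higher neighbor is a *root*. The final trees are the *clusters*. Write $g=\max_vg_v$.

**Lemma E.1.** *The forest stops changing after $O(g+1)$ rounds and has depth at most $g$. Each edge joins different clusters with probability at most $3\beta$.*

*Proof.* Within $O(g+1)$ rounds the heights reach the 1-Lipschitz function $h_v=\max_r(g_r-d(v,r))$, with values in $[0,g]$. This gives the first claim.

A root $r$ has $h_r=g_r$, so the root of the cluster of $v$ maximizes $Y_r=g_r-d(v,r)$. If a neighbor of $v$ has a different root, then the two largest values of $Y$ differ by at most two.

Since $\Pr[g_r\ge a+3]\ge(1-\beta)^3\Pr[g_r\ge a]$ for every integer $a$, the two largest values differ by at least three with probability
$$\sum_r\Pr\Big[Y_r\ge3+\max_{r'\ne r}Y_{r'}\Big]\ \ge\ (1-\beta)^3\sum_r\Pr\Big[Y_r\ge\max_{r'\ne r}Y_{r'}\Big]\ \ge\ 1-3\beta .\qquad∎$$

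**Lemma E.2.** *For every program and every $\epsilon>0$, there is a finite-state GNN with the following property. Condition on the colors and on all the $g_v$. For each cluster, with probability at least $1-\epsilon$, the network executes the program with fresh randomness on the subgraph induced by that cluster, and finishes by round $(g+2)^{O(1)}$.*

*Proof.* **Restarting.** A node cannot tell when the forest is final, so every change restarts the computation. A node raises an alarm at the start, and in any round in which its height, its parent or its observed set of children changes. It also raises one if a child did so in the previous round.

A root is *blank* while it has an alarm. Any other node is blank exactly when its parent was blank in the previous round. A node that stops being blank clears its working registers.

Consider a cluster of depth $D$. The alarm caused by its last change reaches the root within $D$ rounds, and no alarm occurs in the cluster after that. The nodes then restart for the last time, in order of depth. From its last restart onward, a node sees only children that are blank or have made their own last restart. So no earlier computation affects what follows.

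**Generating the schedule.** The root sends one instruction at a time down the tree and waits for acknowledgments to return. Blank nodes do not acknowledge. One such wave takes $O(D+1)$ rounds. A step of the program takes two waves, one to read the neighbors' states and one to commit the new states.

The root's controller is a Turing machine whose tape is laid along an Euler tour of the tree, with $O(1)$ bits at each node. It finds $D$ by spreading a mark down one level per wave and counting the waves that mark a new node. It sets $L=2D+2$. The cluster has more than $D$ nodes, so the tape can hold the $O(\log L)$ bits needed to generate the schedule. The total time is $L^{O(1)}$.

**Finding the boundary.** Before the program starts, each node must learn which of its neighbors lie in its own cluster. In the background, each root draws a fresh bit in every round, and every other node copies its parent's previous bit. Write $b_v(s)$ for the bit of $v$ in round $s$.

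After computing $L$, the controller waits at least $L$ rounds. From then on, adjacent nodes $v,w$ of its cluster satisfy
$$b_v(s)=b_w(s+h_v-h_w).$$
Each node tests this identity on each of its edges, with a delay of $O(1)$ rounds, for at least $C'L$ rounds. It marks an edge as external at the first mismatch, or if the heights differ by more than one.

No internal edge is marked. The bits being tested were drawn after the last change to the tree, so they affect no height or background bit outside it. An external edge therefore passes each test with conditional probability at most $1/2$. So some external edge is missed with probability at most $\Delta^{L+1}2^{-C'L}$, which is at most $\epsilon$ for large $C'$.

The cluster then runs the program on its unmarked edges and keeps the output forever. ∎

**Proof of Theorem 2.** We prove the bound with $O(\epsilon)$ in place of $\epsilon$, with constants depending only on $k$ and $q$. Rescaling $\epsilon$ then gives the theorem.

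*Bounded degree.* Apply Lemma E.2 to the program of Proposition D.2. Call a constraint *retained* if it and all its variables are active and lie in one cluster. Let $f$ be the fraction of constraints that are not retained. By Lemma E.1, we may choose $\chi$ and $\beta$ so that $\mathbb Ef\le\epsilon$. With probability at least $1-\epsilon$, we have $g=O(2+\log m)$. In that case all successful clusters finish by round $(2+\log_2m)^C$.

Let $\Lambda_j$ be the nonempty retained instances of the clusters. Let $w_j$ be the fraction of all constraints that lie in $\Lambda_j$, so that $\sum_jw_j=1-f$. Restricting an optimal SDP solution shows that $\sum_jw_j\,\mathrm{SDP}(\Lambda_j)\ge\mathrm{SDP}(\Lambda)-f$. Since $\mathrm{Gap}$ is convex and nondecreasing,
$$\sum_jw_j\,\mathrm{Gap}\big(\mathrm{SDP}(\Lambda_j)-O(\epsilon)\big)\ \ge\ \mathrm{Gap}\big(\mathrm{SDP}(\Lambda)-f-O(\epsilon)\big)-f .$$
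Likewise, the hint has total weighted value at least $\mathrm{val}(\hat x)-f$ on the retained constraints.

Each cluster fails with probability $O(\epsilon)$, and payoffs lie in $[0,1]$. Taking expectations, and applying Jensen's inequality to $f$, gives (1).

*Arbitrary degree.* Replicate each constraint $r$ times. Let $\Lambda'$ be the resulting instance on the $km$ slots, before any replicas are dropped. Copying vectors to slots shows that $\mathrm{SDP}(\Lambda')\ge\mathrm{SDP}(\Lambda)$. The hint has the same value on both instances.

Fix an assignment to the slots. Its value on $\Lambda'$ is an average of $rm$ independent variables in $[0,1]$. The mean of this average is the expected value on $\Lambda$ when each variable reports a random slot. There are $q^{km}$ assignments. By Hoeffding's lemma, the expected maximum over them of the excess above the mean is at most $\sqrt{k\ln q/(2r)}$. Choose $r$ so that this is at most $\epsilon$.

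A slot used by a given replica has expected degree at most $r+1$. So the replica is dropped with probability at most $k(r+1)/\Delta$, which is at most $\epsilon$ for a suitable constant $\Delta$. Apply the bounded-degree argument to $\Lambda'$, counting dropped replicas as not retained. Passing from slots back to variables loses at most a further $\epsilon$ in expectation. ∎

## F Generalization Analysis

**Proof of Corollary 3.** Encode the states of the network in Theorem 2 as one-hot vectors. The degree is bounded, so its update rule is a function on a finite set of integer vectors. A threshold perceptron with two hidden layers computes any such function, and can do so with every preactivation nonzero. Only finitely many strict inequalities are involved, so all nearby weights compute the same rule. This proves part 1.

Fix this architecture, together with its initial encoding and a readout on all binary embeddings. As the weights vary, they realize only a constant number $F$ of update rules.

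For part 2, run each rule once on each sample. The values lie in $[0,1]$. By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}\log(2F/\gamma))$ samples estimate all $F$ expected values to within $\epsilon/2$ with probability at least $1-\gamma$. The empirically best rule is then within $\epsilon$ of the best rule, and the rule of Theorem 2 is among the candidates.

For part 3, take each of the $F$ rules that violates (1) on some instance, and choose one such instance. Any rule that satisfies (1) on this finite set satisfies it everywhere. ∎
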